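\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{propo}{Proposition}[section]
\newtheorem{lemma}[propo]{Lemma}
\newtheorem{theorem}[propo]{Theorem}
\newtheorem{remark}[propo]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\htheta}{\widehat\theta}
\newcommand{\Id}{I^{\dagger}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\av}{av}

\title{The Exact Risk of Generalized Rank-Breaking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generalized rank-breaking learns a Plackett--Luce model from rankings with ties. The guarantee of Khetan and Oh for this method requires the tied groups to be small, loses a logarithmic factor, and can be far from the Cram\'er--Rao bound on irregular comparison graphs. We show that the mean squared error is $(1+o(1))\Tr(I^\dagger)$, where $I$ is the information matrix. This holds for groups of any size and for any comparison graph on $d$ items, once the second smallest eigenvalue of $I$ exceeds a fixed power of $\log d$. If all the data are used and each group is at most a constant multiple of the set below it, no estimator improves on this risk, even in the leading constant. To our knowledge, the result is new on general graphs even for pairwise comparisons. We also prove the conjecture of Khetan and Oh that the mixed second derivatives of the rank-breaking likelihood are non-negative.
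\end{abstract}

\section{Introduction}

An analyst who trades accuracy for running time needs to know how accurate each available estimator is. For rank aggregation, \citet{KO16} proposed a family of estimators indexed by an integer $M$, called \emph{generalized rank-breaking}. It splits each preference into comparisons between a top-set and a bottom-set, and fits the comparisons whose top-set has at most $M$ items. Their analysis covers small top-sets. Star ratings and approval ballots, however, routinely tie a constant fraction of the items. We determine the accuracy of every member of the family, whatever the sizes of the sets.

\bigskip\noindent
{\bf Problem formulation.}
There are $d\ge2$ items with utilities $\theta^*$ in
\[
\Omega_b=\{\theta\in\reals^d:\ \one^\top\theta=0,\ \|\theta\|_\infty\le b\},\qquad b>0 .
\]
User $j\in[n]$ is offered a set $S_j$ of $\kappa_j\ge 2$ items. Under the Plackett--Luce (PL) model, she draws independent exponential variables $Y_i$, $i\in S_j$, with rates $e^{\theta_i^*}$, and prefers items with smaller $Y_i$. Her ranking is cut into consecutive blocks of predetermined sizes, and only the resulting ordered partition is observed. Users are independent. The goal is to estimate $\theta^*$.

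\bigskip\noindent
{\bf The existing guarantee.}
Let $N=\sum_jp_j$, where $p_j$ is the total size of the top-sets used from user $j$. The main theorem of \citet{KO16} states that if $\gamma_3>0$ and
\begin{equation}\label{eq:KOcond}
N\ \ge\ \frac{2^{14}e^{20b}\nu^2}{(\alpha\gamma_1\gamma_2\gamma_3)^2\beta}\,\frac{p_{\max}}{\kappa_{\min}}\,d\log d ,
\end{equation}
then with probability $1-O(d^{-3})$,
\begin{equation}\label{eq:KO}
\frac{\|\htheta-\theta^*\|}{\sqrt d}\ \le\ \frac{40e^{7b}}{\alpha\gamma_1\gamma_2^{3/2}\gamma_3}\sqrt{\frac{d\log d}{N}} .
\end{equation}
For $M\le3$, the factor $\gamma_3$ can be replaced by one. The parameters are recalled in Section~\ref{sec:graph}.

This leaves three gaps. First, $\gamma_3>0$ forces each top-set to be smaller than the square root of its bottom-set. Second, \eqref{eq:KO} exceeds their lower bound by at least $\sqrt{\log d}$, and by much more when the rescaled spectral gap $\alpha$ is small. Third, their lower bound applies only to unbiased estimators.

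\bigskip\noindent
{\bf Contribution.}
Theorem~\ref{thm:risk} gives the mean squared error with its leading constant, for all $M$, all block sizes and all comparison graphs, under a single condition on the spectral gap. Theorem~\ref{thm:hp} strengthens \eqref{eq:KO} directly. It removes $\gamma_3$ and $\log d$, lowers the powers of $\alpha,\gamma_1,\gamma_2$, and adds an entrywise bound. Theorem~\ref{thm:lower} is a matching local minimax lower bound over all estimators.

Our constants depend on $b$, and unlike \citet{KO16} we do not track this dependence. In Theorems~\ref{thm:risk} and~\ref{thm:lower} it affects only the sample size condition and the lower order terms.

\subsection{Related work}

For ordered partitions, the closest work is \citet{KO16} and its journal version \citep{KO18}. \citet{Ma21} evaluate the likelihood in polynomial time by numerical integration, using a one-dimensional formula that also appears in \citet{KO16} and \citet{Kool20}. This makes large top-sets practical, but does not bound the statistical error. For top choices and linear orders, Euclidean error bounds are given by \citet{HOX14}, \citet{Shah16} and \citet{SRU20}. \citet{HX25} prove uniform consistency and asymptotic normality when the offered sets have bounded size.

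More is known for pairwise comparisons. Let $L$ be the Laplacian of the comparison graph. \citet{Shah16} bound the squared error by $O(d/\lambda_2(L))$. They obtain the rate $\Tr(L^\dagger)$ in a Gaussian analogue and suggest that it also governs ordinal data. \citet{HOS20} establish a minimax rate of this type when each edge is compared many times. \citet{GSZ23} find the optimal constant on Erd\H{o}s--R\'enyi graphs of degree $\gg\log^{3/2}d$. On general graphs, \citet{YM26} bound the entrywise error by $O(\sqrt{\log^3d/\lambda_2(L)})$. Building on \citet{Chen23}, \citet{HLX26} bound the error of each utility difference when $\lambda_2(L)\gg\log^2d$. Summed over pairs, their bound gives
\begin{equation}\label{eq:HLX}
\|\htheta-\theta^*\|^2=O\Big(\Tr(L^\dagger)\log d+\frac{d\log^4d}{\lambda_2(L)^2}\Big).
\end{equation}
For pairwise data, we show that the minimax mean squared error is of order $\Tr(L^\dagger)$ whenever $\lambda_2(L)\ge C\log d$, and we identify the constant.

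Our proofs borrow three devices. Comparing the estimator with one scoring step from the truth is classical, and is used for ranking by \citet{HLX26}. Our entrywise bound uses the level-set method of \citet{HXC23} and \citet{YM26}, and extends the bound of the latter to ordered partitions. Our lower bound uses the integration by parts behind the van Trees inequality \citep{GL95}. The new ingredients are derivative estimates that are uniform in the block sizes, and a bound on the linearization error in terms of $\Tr(I^\dagger)$ itself.

\section{Generalized rank-breaking}

Every block except the last defines an \emph{edge} $e=(B,T)$. The top-set $T$ is the block, and the bottom-set $B$ is the union of the later blocks. Write
\[
V=T\cup B,\qquad m=|T|,\qquad k=|B|,\qquad r=m+k,\qquad s=\log(r/k).
\]
Put $w_i=e^{\theta_i}$ and $W=\sum_{i\in B}w_i$. Conditioning on $\min_{i\in B}Y_i$ shows that $T$ precedes $B$ with probability
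\begin{equation}\label{eq:int}
\prob_\theta(e)=\int_0^\infty We^{-Wx}\prod_{i\in T}(1-e^{-w_ix})\,dx .
\end{equation}
An edge is \emph{retained} if $m\le M$. Let $e_{j,1},\dots,e_{j,\ell_j}$ be the retained edges of user $j$. The order-$M$ estimate is any maximizer
\begin{equation}\label{eq:est}
\htheta\in\arg\max_{\theta\in\Omega_{b'}}\cL(\theta),\qquad
\cL=\sum_{j=1}^n\cL_j,\qquad \cL_j(\theta)=\sum_{a=1}^{\ell_j}\log\prob_\theta(e_{j,a}),
\end{equation}
where $b'\in[b,b+1]$. \citet{KO16} take $b'=b$.

Let $H(\theta)=-\nabla^2\cL(\theta)$. At the true parameter, set
\[
g_j=\nabla\cL_j(\theta^*),\qquad H_j=-\nabla^2\cL_j(\theta^*),\qquad I_j=\E H_j .
\]
Sums over a set of users $J\subseteq[n]$ carry the subscript $J$. Sums over all users are written $g$, $H$ and $I=I(\theta^*)$.

By memorylessness, $\prob_\theta(e_{j,a})$ is the conditional probability of the block $T(e_{j,a})$ given the earlier blocks. Taking conditional expectations from the last block backwards gives the first identity below. Differentiating it gives the other two.

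\begin{remark}\label{rem:lr}
For all $J\subseteq[n]$ and $\theta\in\reals^d$, $\E\exp(\cL_J(\theta)-\cL_J(\theta^*))=1$. Moreover, $\E g_j=0$ and $\E g_jg_j^\top=I_j$.
\end{remark}

If every edge is retained, then $\cL$ is the log-likelihood of the data and $I$ is the Fisher information.

\bigskip\noindent
{\bf Notations.}
The quantities $m_{j,a},k_{j,a},r_{j,a},s_{j,a}$ attached to $e_{j,a}$ are deterministic. Define
\[
p_j=\sum_am_{j,a},\qquad \tau=1+\max_{j,a}s_{j,a},\qquad h=1+\max_j\sum_as_{j,a}.
\]
The sum of $s$ over consecutive edges telescopes, so $1\le\tau\le h\le1+\log d$.

Eigenvalues are listed in increasing order, $\lambda=\lambda_2(I)$, and $\dagger$ denotes the pseudo-inverse. We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|z\|_I^2=z^\top Iz$. The standard basis vectors are $\be_i$, and $P_S$ is the orthogonal projection onto vectors supported on $S$ with zero sum. Unless stated otherwise, $C$, $c$ and the constants in $\lesssim,\gtrsim,\asymp$ are positive and depend only on $b$.

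\section{Comparison graph}\label{sec:graph}

For distinct $i,i'\in V$, let $A^e_{ii'}(\theta)=\partial_i\partial_{i'}\log\prob_\theta(e)$. Since $\prob_\theta(e)$ is invariant under a common shift of the utilities,
\[
-\nabla^2\log\prob_\theta(e)=\sum_{i<i'\in V}A^e_{ii'}(\theta)(\be_i-\be_{i'})(\be_i-\be_{i'})^\top .
\]
\citet{KO16} showed that $A^e_{ii'}\ge0$ for $m\le3$, using symbolic computation for $m=3$, and conjectured it for all $m$. We prove this and determine the weights up to constants. (The sign alone can also be derived from the preservation of total positivity under marginalization, see \citealp{KR80}.) Let $\cC=[-b-1,b+1]^d$ and $\rho=e^{2b}$.

\begin{propo}\label{prop:edge}
For every edge $e$ and every $\theta\in\reals^d$, all the weights $A^e_{ii'}(\theta)$ are positive. Moreover:
\begin{enumerate}
\item[(a)] For $\theta\in\cC$ there are numbers $0<q_i\lesssim s$, $i\in V$, with sum $Q$, such that $A^e_{ii'}(\theta)\asymp q_iq_{i'}/Q$. If $\theta\in\Omega_b$, then also $q_i\gtrsim s(1+s)e^{-\rho s}$.
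\item[(b)] For $\theta,\theta'\in\cC$, $A^e_{ii'}(\theta')\lesssim\exp(Cs\|\theta-\theta'\|_\infty)\,A^e_{ii'}(\theta)$.
\end{enumerate}
\end{propo}

Thus $H(\theta)$ is always a graph Laplacian, and $\cL$ is concave. The norm of a Laplacian is at most twice its largest degree, so (a) gives
\begin{equation}\label{eq:Hj}
\|H_j\|\lesssim\sum_as_{j,a}\le h .
\end{equation}

We next relate $I$ to the design. The comparison graph of \citet{KO16} has Laplacian
\[
L=\sum_j\frac{p_j}{\kappa_j-1}P_{S_j},\qquad \Tr L=N .
\]
Their parameters are $\alpha=(d-1)\lambda_2(L)/N\le1$, $\beta=N/((d-1)\lambda_d(L))\le1$, and
\[
\gamma_1=\min\Big(\frac k\kappa\Big)^{2\rho-2},\quad
\gamma_2=\min\Big(\frac kr\Big)^2,\quad
\gamma_3=1-\max\frac{4e^{16b}m^2r^2\kappa^2}{\gamma_1k^5},\quad
\nu=\max\frac{m\kappa^2}{k^2},
\]
with extrema over retained edges. Note that $\tau=1+\frac12\log(1/\gamma_2)$. We use instead
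\[
\gamma=\min_{j:\,p_j>0}\ \frac{\kappa_j}{p_j}\sum_{a}s_{j,a}(1+s_{j,a})\Big(\frac{k_{j,a}}{\kappa_j}\Big)^{\rho},
\]
which averages over the edges of each user.

\begin{propo}\label{prop:fisher}
For all $\theta^*\in\Omega_b$, $I\succeq c\gamma L$, and $\gamma\ge\sqrt{\gamma_1\gamma_2}$. If every edge is retained, then also $I\preceq CL$ and $\gamma\ge e^{-\rho\tau}/\rho$.
\end{propo}

\section{Main Results}

\subsection{Upper bound on the achievable error}

Our only assumption on the design is
\begin{equation}\label{eq:cond}
\lambda\ \ge\ C_0h^2\log d ,
\end{equation}
where $C_0$ is a sufficiently large constant depending only on $b$. By Proposition~\ref{prop:fisher}, it holds when $N\ge Ch^2d\log d/(\alpha\gamma)$.

\begin{theorem}\label{thm:risk}
Let the offered sets, the block sizes and $M$ be arbitrary. Let $\theta^*\in\Omega_b$ and $b'=b+1$, and assume \eqref{eq:cond}. With $\varepsilon=C\sqrt{\tau^3h/\lambda}$,
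\[
\E\|\htheta-\theta^*-\Id g\|^2\le\varepsilon^2\Tr(\Id).
\]
Consequently,
\[
\Bigg|\sqrt{\frac{\E\|\htheta-\theta^*\|^2}{\Tr(\Id)}}-1\Bigg|\le\varepsilon .
\]
\end{theorem}

For every design, the risk is therefore $(1+o(1))\Tr(\Id)$ once $\lambda\gg\log^4d$. If $\tau$ is bounded, then \eqref{eq:cond} alone gives $\varepsilon=O(1/\sqrt{\log d})$. If each bottom-set contains a constant fraction of the offered items, then $h$ is bounded too, and \eqref{eq:cond} reads $\lambda\ge C\log d$. Some lower bound on $\lambda$ is necessary, since the risk is always $O(d)$ while $\Tr(\Id)\ge1/\lambda$.

The gain over bounds based on the spectral gap can be nearly a factor of $d$. Compare every pair among $d-1$ items once, and compare the last item with $\lceil\log^3d\rceil$ of the others. Then $\lambda_2(L)\asymp\log^3d$, and all larger eigenvalues are of order $d$. The squared error bounds from \eqref{eq:KO} and \eqref{eq:HLX} are at least of order $d/\log^2d$. Theorem~\ref{thm:risk} shows that the risk is of order one.

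The next theorem covers the original constraint $b'=b$ and holds with high probability.

\begin{theorem}\label{thm:hp}
Let $\theta^*\in\Omega_b$ and $b'\in[b,b+1]$, and assume \eqref{eq:cond}. With probability at least $1-d^{-3}$, the following hold.
\begin{enumerate}
\item[(a)] $\|\htheta-\theta^*\|_I^2\le C\tau^2d$. In particular,
\begin{equation}\label{eq:new}
\frac{\|\htheta-\theta^*\|}{\sqrt d}\ \le\ \frac{C\tau}{\sqrt{\alpha\gamma}}\sqrt{\frac dN}
\ \le\ \frac{C\,(1+\log(1/\gamma_2))}{\alpha^{1/2}(\gamma_1\gamma_2)^{1/4}}\sqrt{\frac dN}.
\end{equation}
\item[(b)] If also $\lambda\ge C_0\tau^2\log^3d$, then $\cL$ has a unique maximizer on $\one^\perp$. It equals $\htheta$ for $b'=b+1$, and its $\ell_\infty$ distance from $\theta^*$ is at most $C\sqrt{\log^3d/\lambda}$.
\end{enumerate}
\end{theorem}

Up to a factor depending on $b$, condition \eqref{eq:cond} holds whenever the guarantee \eqref{eq:KOcond}--\eqref{eq:KO} applies and is informative. To see this, note that $\kappa/k\le\sqrt\nu$ for each retained edge. The inequality $s\le m/k$ gives $h-1\le\sqrt\nu\,p_{\max}/\kappa_{\min}$, and telescoping gives $h-1\le\sqrt\nu$. Hence \eqref{eq:KOcond} and Proposition~\ref{prop:fisher} imply $\lambda\gtrsim(h-1)^2\log d$. If the right side of \eqref{eq:KO} is below the trivial bound $2b$, the same proposition gives $\lambda\gtrsim\log d$.

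\subsection{Lower bound on computationally unbounded estimators}

\begin{theorem}\label{thm:lower}
Suppose that every edge is retained and $\tau\le\bar\tau$. There are constants $C_1,C_2$, depending only on $b$ and $\bar\tau$, with the following property. If $\lambda_2(L)\ge C_1h^2\log d$, then for every $0<\delta\le b$ and $\theta^0\in\Omega_{b-\delta}$,
\[
\inf_{\widetilde\theta}\ \sup_{\theta\in\Omega_b:\ \|\theta-\theta^0\|_\infty\le\delta}\
\frac{\E_\theta\|\widetilde\theta-\theta\|^2}{\Tr(I(\theta)^\dagger)}
\ \ge\ 1-C_2\sqrt{\frac{h}{\lambda_2(L)}}-\frac{C_2}{\delta^2\lambda_2(L)} .
\]
The infimum is over all estimators, biased or not.
\end{theorem}

In this setting $cL\preceq I(\theta)\preceq CL$ throughout $\Omega_b$, with constants depending on $b$ and $\bar\tau$. Taking $\delta=b$ and $C_1$ large, Theorems~\ref{thm:risk} and~\ref{thm:lower} show that the minimax risk over $\Omega_b$ is of order $\Tr(L^\dagger)$.

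The condition $\tau\le\bar\tau$ says that $m/k$ is bounded. It holds for complete rankings, for top-$p$ lists, and whenever $\gamma_3>0$ or $M\le3$. It also holds when each user only splits her items into two halves. Once the spectral gap condition is met, such a split is therefore as informative as a complete ranking, up to a constant factor.

\subsection{Computational and statistical tradeoff}

Each edge adds a Laplacian to $I$. As long as $\lambda>0$, the leading term $\Tr(\Id)$ therefore decreases as $M$ grows, and Theorem~\ref{thm:risk} measures the loss from choosing a small $M$.

Consider the example of \citet{KO16}. All $d$ items are offered, the first $\ell$ blocks have sizes $1,2,\dots,\ell$, and the last block holds the rest. Suppose that $\ell(\ell+1)\le d$ and $M\le\ell$. Then all bottom-sets have at least $d/2$ items, so $h\le1+\log2$ and $\gamma\gtrsim1$. By Proposition~\ref{prop:fisher} and \eqref{eq:Hj}, all nonzero eigenvalues of $I$ are of order $nM^2/d$. For $b'=b+1$ we obtain
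\[
\E\|\htheta-\theta^*\|^2\asymp\frac{d^2}{nM^2}\qquad\text{whenever }nM^2\ge Cd\log d .
\]
The earlier analysis gives only an upper bound, with an extra factor $\log d$, and takes $\ell=O(d^{1/4})$. Here $\ell$ may be of order $\sqrt d$.

\section{Proofs}

We use the following elementary fact. For positive numbers $(q_i)_{i\in V}$ with sum $Q$,
\begin{equation}\label{eq:var}
\frac1Q\sum_{i<i'}q_iq_{i'}(z_i-z_{i'})^2=\min_\mu\sum_iq_i(z_i-\mu)^2\ \ge\ \big(\min_iq_i\big)\,z^\top P_Vz .
\end{equation}

\subsection{Proof of Proposition \ref{prop:edge}}\label{sec:edge}

\paragraph{Positivity.}
Let $X$ have density proportional to the integrand in \eqref{eq:int}. Let $\phi(y)=y/(e^y-1)$, and define
\[
\phi_i(x)=\phi(w_ix)\quad(i\in T),\qquad \phi_i(x)=-w_ix\quad(i\in B).
\]
Each $\phi_i$ is strictly decreasing. We have
\begin{equation}\label{eq:F}
\log\prob_\theta(e)=\log W+\log\int_0^\infty e^{F(\theta,x)}dx,\qquad F=-Wx+\sum_{i\in T}\log(1-e^{-w_ix}).
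\end{equation}
Here $\partial_iF=\phi_i(x)$, and the mixed partial derivatives of $F$ in $\theta$ vanish. Therefore
\begin{equation}\label{eq:A}
A^e_{ii'}=\begin{cases}
w_iw_{i'}\,(\Var X-W^{-2})&\text{if }i,i'\in B,\\
\Cov(\phi_i(X),\phi_{i'}(X))&\text{otherwise.}
\end{cases}
\end{equation}
With $X'$ an independent copy of $X$, the covariance equals
\begin{equation}\label{eq:cheb}
\tfrac12\E\big[(\phi_i(X)-\phi_i(X'))(\phi_{i'}(X)-\phi_{i'}(X'))\big]>0 .
\end{equation}

For the first case, note that $X$ is the $(m+1)$-st arrival time among $(Y_i)_{i\in V}$, with rates $w_i$, conditioned on $T$ arriving first. Let $w_{\max},w_{\min}$ be the extreme rates on $V$. Given the order of arrival within $T$, $X$ is a sum of $m+1$ independent exponentials. One has rate $W$, and the others have rates at most $w_{\max}(k+l)$, $l=1,\dots,m$. By the law of total variance,
\begin{equation}\label{eq:BB}
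\Var X-W^{-2}\ \ge\ \frac1{w_{\max}^2}\sum_{l=1}^m\frac1{(k+l)^2}\ \ge\ \frac{m}{4w_{\max}^2kr}=\frac{1-e^{-s}}{4w_{\max}^2k}>0 .
\end{equation}

\paragraph{The numbers $q_i$.}
From now on $\theta\in\cC$, so $w_i\asymp1$. The function $(\log\phi)'(y)=1/y-1/(1-e^{-y})$ takes values in $(-1,-1/2)$ and has a bounded derivative. Thus
\begin{equation}\label{eq:phi}
\phi/2\le-\phi'\le\phi,\qquad|\phi''|\lesssim\phi,\qquad\phi(y')\le e^{(y-y')_+}\phi(y).
\end{equation}
Let $U(x)=-F(\theta,x)$. Then
\[
U'(x)=W-\sum_{i\in T}\frac{w_i}{e^{w_ix}-1},\qquad
U''(x)=\sum_{i\in T}\frac{w_i}{e^{w_ix}-1}\cdot\frac{w_i}{1-e^{-w_ix}} ,
\]
and $U''$ is positive and decreasing. Let $x_0$ be the minimizer of $U$, and put $y_i=w_ix_0$. The map $w\mapsto w/(e^{wx}-1)$ is decreasing. Replacing all rates by $w_{\min}$ or by $w_{\max}$ in $U'(x_0)=0$ therefore gives
\begin{equation}\label{eq:x0}
s/w_{\max}\le x_0\le s/w_{\min}.
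\end{equation}
In particular, $x_0\asymp y_i\asymp s$. Define
\[
q_i=-x_0\phi_i'(x_0).
\]
Then $q_i=y_i$ on $B$ and $q_i\asymp y_i\phi(y_i)$ on $T$, so $q_i\lesssim s$. If $\theta\in\Omega_b$, then $y_i\le\rho s$. Since $\phi(y)\ge\max(1,y)e^{-y}$ and $(1+s)e^{-\rho s}\le1$, it follows that $q_i\gtrsim s(1+s)e^{-\rho s}$ for all $i\in V$.

The equation $U'(x_0)=0$ reads $\sum_{i\in T}\phi(y_i)=Wx_0\asymp ks$. With $\eta=U''(x_0)^{-1/2}$, it gives
\begin{equation}\label{eq:Q}
Q\asymp ks(1+s),\qquad\eta^2\asymp\frac{s}{k(1+s)}\asymp\frac{x_0^2}{Q}.
\end{equation}
Since $ks\ge k\log(1+1/k)\ge\log2$, we have $Q\gtrsim1$ and $\eta\lesssim\min(1,x_0)$.

\paragraph{Concentration of $X$.}
Each summand of $U''$ has logarithmic derivative $-w_i\coth(w_ix/2)$, which is $O(1+1/x_0)$ for $x\ge x_0$. Hence $U''\asymp\eta^{-2}$ on $[x_0,x_0+\eta]$. By this fact and the monotonicity of $U''$, the difference $U(x_0+\eta t)-U(x_0)$ is at least $t^2/2$ for $t\le0$, at most $t^2/2$ for $t\ge0$, and at least $c(t-1)$ for $t\ge1$.

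The density of $\xi=(X-x_0)/\eta$ is therefore $\gtrsim1$ on $[0,1]$, $\lesssim e^{-t^2/2}$ for $t\le0$, and $\lesssim e^{-ct}$ for $t\ge0$. Setting
\[
\Psi=\exp\big(w_{\max}(x_0-X)_+\big),\qquad R=(1+|\xi|)^2\Psi,
\]
we obtain $\E R^3\lesssim1$. By \eqref{eq:phi}, for every $i\in V$ and every $x$ between $x_0$ and $X$,
\begin{equation}\label{eq:env}
|\phi_i'(x)|+|\phi_i''(x)|\lesssim q_i\Psi/x_0 .
\end{equation}
Together with \eqref{eq:Q}, this yields
\begin{equation}\label{eq:first}
|\phi_i(X)-\phi_i(x_0)|\lesssim q_iR/\sqrt Q .
\end{equation}

\paragraph{Part (a).}
By \eqref{eq:A}, $A^e_{ii'}\le\Cov(\phi_i(X),\phi_{i'}(X))$ in both cases. By \eqref{eq:first}, this is $\lesssim q_iq_{i'}/Q$.

For the lower bound, first let $i,i'\in B$. Then \eqref{eq:BB} and \eqref{eq:Q} give $A^e_{ii'}\gtrsim\eta^2\asymp q_iq_{i'}/Q$. Otherwise, restrict \eqref{eq:cheb} to $X,X'\in[x_0,x_0+\eta]$. On this interval $|\phi_i'|\gtrsim q_i/x_0$ for all $i\in V$, by \eqref{eq:phi} and $\eta\lesssim1$. Hence $A^e_{ii'}\gtrsim q_iq_{i'}\eta^2/x_0^2\asymp q_iq_{i'}/Q$.

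\paragraph{Part (b).}
Let $\delta=\|\theta-\theta'\|_\infty\le2b+2$. The point $x_0$ solves $\sum_{i\in V}\phi_i(x)=0$, and each term is a decreasing function of $w_ix$. Passing from $\theta$ to $\theta'$ therefore changes $x_0$ by a factor in $[e^{-\delta},e^\delta]$. Each $y_i$ changes by a factor in $[e^{-2\delta},e^{2\delta}]$, hence by an additive $O(\delta s)$. By \eqref{eq:phi}, each $q_i$, and thus $Q$, changes by a factor of at most $Ce^{C\delta s}$ in either direction. Now apply (a). \qed

\subsection{Proof of Proposition \ref{prop:fisher}}

Fix a user and a retained edge, and drop the subscripts $j,a$. By Proposition~\ref{prop:edge}(a) and \eqref{eq:var},
\[
-\nabla^2\log\prob_{\theta^*}(e)\succeq c\,s(1+s)(k/r)^\rho P_V ,
\]
where $V$ is the random set of the last $r$ items of $S$.

Choose $t>0$ so that the probabilities $\pi_i=\prob(Y_i>t)$, $i\in S$, sum to $r/4$. Then $\min_i\pi_i\ge(\max_i\pi_i)^\rho\ge(r/(4\kappa))^\rho$. Items $i$ and $i'$ both lie in $V$ if $Y_i,Y_{i'}>t$ and at most $r-2$ of the other variables exceed $t$. By independence and Markov's inequality, this has probability at least $\pi_i\pi_{i'}/2$. Using \eqref{eq:var} again,
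\[
\E\,z^\top P_Vz\ \ge\ \frac1{2r}\sum_{i<i'\in S}\pi_i\pi_{i'}(z_i-z_{i'})^2\ \ge\ \frac18\Big(\frac r{4\kappa}\Big)^\rho z^\top P_Sz .
\]
Summing over edges and users gives $I\succeq c\gamma L$. Since $s\ge m/r$,
\[
\kappa s(k/\kappa)^\rho\ge m(k/r)(k/\kappa)^{\rho-1}\ge m\sqrt{\gamma_1\gamma_2},
\]
which proves $\gamma\ge\sqrt{\gamma_1\gamma_2}$.

Now suppose that every edge is retained. Put $t_0=0$ and $t_a=\log(\kappa/k_a)$, so that $s_a=t_a-t_{a-1}$ and $1-e^{-t_\ell}=p/\kappa$. Then
\[
\sum_as_ae^{-\rho t_a}\ \ge\ e^{-\rho\tau}\int_0^{t_\ell}e^{-\rho t}dt\ \ge\ \frac{e^{-\rho\tau}}\rho\,\frac p\kappa ,
\]
which proves $\gamma\ge e^{-\rho\tau}/\rho$.

Since $I_j=P_SI_jP_S$, the bound $I\preceq CL$ follows from $\|I_j\|\lesssim p/\kappa$. If $p\le\kappa/2$, this holds by \eqref{eq:Hj}, because $t_\ell\le2p/\kappa$. If $p>\kappa/2$, note that the observation is a function of $(Y_i)_{i\in S}$. The Fisher information of these variables for $(\theta_i)_{i\in S}$ is the identity, so $\|I_j\|\le1$. \qed

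\subsection{Proof of Theorem \ref{thm:risk}}

Let $u=\Id g$. We show that $\theta^*+u$ nearly solves the score equation, with a residual controlled by $\Tr(\Id)$. Define
\[
\cE=\big\{I/2\preceq H\preceq2I,\ \ \|u\|_\infty\le1/(2\tau)\big\},\qquad
\cD_p(z)=\sum_e\sum_{i<i'\in V(e)}A^e_{ii'}(\theta^*)\,|z_i-z_{i'}|^p ,
\]
where $e$ ranges over the retained edges. Note that $\cD_2(z)=z^\top Hz$. We need four lemmas, the last three of which assume \eqref{eq:cond}.

\begin{lemma}\label{lem:third}
For $\theta\in\cC$ and any vectors $f,v,z$,
\[
|\nabla^3\cL(\theta)[f,v,z]|\lesssim\tau e^{C\tau\|\theta-\theta^*\|_\infty}\,\cD_4(f)^{1/4}\cD_4(v)^{1/4}\cD_2(z)^{1/2}.
\]
\end{lemma}

\begin{lemma}\label{lem:conc}
Let $J\subseteq[n]$, and let $z,f$ be deterministic vectors.
\begin{enumerate}
\item[(a)] If $\|z\|_\infty\le1/\tau$, then $\E\exp(g_J^\top z-Cz^\top H_Jz)\le1$.
\item[(b)] If $\|f\|\le2$, then $\E(g_J^\top\Id f)^4\lesssim\|\Id f\|^2$.
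\item[(c)] $\prob(\cE^c)\le d^{-3}/2$ and $\E[\,d+\|g\|_{\Id}^2\,;\cE^c]\lesssim\lambda^{-2}$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:res}
$\E\,\cD_4(u)\lesssim\Tr(\Id)$ and $\E[\,\|(H-I)u\|_{\Id}^2;\cE]\lesssim h\Tr(\Id)$.
\end{lemma}

\begin{lemma}\label{lem:local}
On $\cE$, every $\theta_1\in\Omega_{b'}$ with $\|\theta_1-\theta^*\|_\infty\le1/(2\tau)$ satisfies
\[
\|\htheta-\theta_1\|_I^2\lesssim\tau\,\nabla\cL(\theta_1)^\top(\htheta-\theta_1).
\]
\end{lemma}

Let $v=\htheta-\theta^*-u$. Since $\lambda>0$ and $g\perp\one$, we have $Iu=g$. Taylor's formula gives, for every $z$,
\[
z^\top\nabla\cL(\theta^*+u)=z^\top(I-H)u+\int_0^1(1-t)\,\nabla^3\cL(\theta^*+tu)[u,u,z]\,dt .
\]
On $\cE$, Lemma~\ref{lem:third} bounds the integral by $C\tau\cD_4(u)^{1/2}\|z\|_I$. Also $\theta^*+u\in\Omega_{b+1}$ on $\cE$. Taking $z=v$ and applying Lemma~\ref{lem:local} at this point, we get
\[
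\|v\|_I\lesssim\tau\big(\|(H-I)u\|_{\Id}+\tau\cD_4(u)^{1/2}\big).
\]
By Lemma~\ref{lem:res} and $1\le\tau\le h$,
\begin{equation}\label{eq:v}
\E[\,\|v\|_I^2;\cE]\lesssim\tau^2(h+\tau^2)\Tr(\Id)\lesssim\tau^3h\Tr(\Id).
\end{equation}
Since $v\perp\one$, we have $\|v\|^2\le\|v\|_I^2/\lambda$. On $\cE^c$ we use $\|v\|^2\lesssim d+\|g\|_{\Id}^2$. By Lemma~\ref{lem:conc}(c), this event contributes at most $C\lambda^{-2}\le C\Tr(\Id)/\lambda$. This proves the first claim.

By Remark~\ref{rem:lr}, $\E\|u\|^2=\Tr(\Id)$. The second claim follows from the triangle inequality in $L^2$. \qed

\subsection{Proof of Lemma \ref{lem:third}}

Fix an edge, and use the notation of Section~\ref{sec:edge} at the point $\theta$. Write $\av(z)=\sum_iq_iz_i/Q$, with products of vectors taken entrywise. By shift invariance, we may assume that $\av(f)=\av(v)=\av(z)=0$. We claim that
\begin{equation}\label{eq:claim}
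|\nabla^3\log\prob_\theta(e)[f,v,z]|\lesssim\tau\Big(\sum_iq_if_i^4\Big)^{1/4}\Big(\sum_iq_iv_i^4\Big)^{1/4}\Big(\sum_iq_iz_i^2\Big)^{1/2}.
\end{equation}
For a vector with $\av(z)=0$ and $p\in\{2,4\}$, Jensen's inequality and Proposition~\ref{prop:edge}(a) give
\[
\sum_iq_i|z_i|^p\le\sum_{i,i'}\frac{q_iq_{i'}}Q|z_i-z_{i'}|^p\lesssim\sum_{i<i'}A^e_{ii'}(\theta)|z_i-z_{i'}|^p .
\]
So the lemma follows from \eqref{eq:claim}, Proposition~\ref{prop:edge}(b), and H\"older's inequality over edges.

To prove \eqref{eq:claim}, we treat the two terms of \eqref{eq:F} separately. The third derivative of $\log W$ is the mixed third central moment of $f,v,z$ under the distribution $w_i/W$ on $B$. Since $w_i/W=q_i/(Wx_0)\lesssim q_i$, H\"older's inequality gives the required bound.

For the second term, let $c_i(x)=-x\phi_i'(x)$. The directional derivatives of $F$ in $\theta$ are
\[
F_f=\sum_if_i\phi_i(x),\qquad F_{fv}=-\sum_if_iv_ic_i(x),\qquad F_{fvz}=-\sum_if_iv_iz_i\,xc_i'(x).
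\]
With these evaluated at $X$, the third derivative of $\log\int e^F$ equals
\begin{equation}\label{eq:cum}
\begin{split}
&\E F_{fvz}+\Cov(F_{fv},F_z)+\Cov(F_{fz},F_v)+\Cov(F_{vz},F_f)\\
&\qquad+\E\big[(F_f-\E F_f)(F_v-\E F_v)(F_z-\E F_z)\big].
\end{split}
\end{equation}
By \eqref{eq:env}, $|c_i'(x)|\lesssim\tau(1+|\xi|)\Psi q_i/x_0$ between $x_0$ and $X$. Hence
\[
|Xc_i'(X)|\lesssim\tau q_iR,\qquad|c_i(X)-c_i(x_0)|\lesssim\tau q_iR/\sqrt Q .
\]
The first term of \eqref{eq:cum} is thus $O(\tau Q\av|fvz|)$. By \eqref{eq:first}, the first covariance is $O(\tau Q\av|fv|\av|z|)$, and the other two are analogous.

For the last term, \eqref{eq:first} alone would lose a factor $\sqrt Q$. The centering of $z$ prevents this, because the $x$-derivative of $F_z$ at $x_0$ is $-Q\av(z)/x_0=0$. By \eqref{eq:env} and \eqref{eq:Q},
\[
|F_z(X)-F_z(x_0)|\lesssim\eta^2\xi^2\Psi\,\frac{Q\av|z|}{x_0}\lesssim\tau R\av|z| .
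\]
By \eqref{eq:first}, $|F_f(X)-F_f(x_0)|\lesssim\sqrt Q\,R\av|f|$, and likewise for $v$. Since $\E R^3\lesssim1$, the last term is $O(\tau Q\av|f|\av|v|\av|z|)$.

Each product of averages above is at most $\av(f^4)^{1/4}\av(v^4)^{1/4}\av(z^2)^{1/2}$. This proves \eqref{eq:claim}. \qed

\subsection{Proof of Lemma \ref{lem:conc}}

If $\|z\|_\infty\le1/\tau$, then Taylor's formula and Proposition~\ref{prop:edge}(b) give
\[
\cL_J(\theta^*+z)-\cL_J(\theta^*)\ge g_J^\top z-Cz^\top H_Jz .
\]
Part (a) now follows from Remark~\ref{rem:lr}.

Next let $\|z\|\le c/h$, with $c$ small. Part (a) for $2z$ and the Cauchy--Schwarz inequality give $\E\exp(g_J^\top z)\le(\E\exp(4Cz^\top H_Jz))^{1/2}$. By \eqref{eq:Hj}, the independent variables $4Cz^\top H_jz$ lie in $[0,1]$, where $e^x\le1+2x$. Hence, with a new constant,
\begin{equation}\label{eq:mgf}
\E\exp(g_J^\top z)\le\exp(C\|z\|_I^2)\qquad\text{for }\|z\|\le c/h .
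\end{equation}

For (b), let $z=\Id f$, which we may assume is nonzero. Then $\|z\|\le2/\lambda$ and $\|z\|_I^2=z^\top f\le2\|z\|$. By \eqref{eq:cond}, we may apply \eqref{eq:mgf} to $\pm z/\|z\|^{1/2}$. Thus $|g_J^\top z|/\|z\|^{1/2}$ has a bounded exponential moment, and so a bounded fourth moment.

For (c), we use the matrix Chernoff inequality \citep[Theorem 1.1]{Tropp12} in the following form. Suppose that independent positive semidefinite matrices of dimension at most $d$ have norm at most $t$, and that their means sum to the identity. Then their sum has its spectrum in $[1/2,2]$ with probability at least $1-2de^{-1/(8t)}$. Apply this on $\one^\perp$ to the matrices $(\Id)^{1/2}H_j(\Id)^{1/2}$, with $t=Ch/\lambda$.

Next, apply \eqref{eq:mgf} to $\pm(c'\lambda/h)\Id\be_i$, with $c'$ small. Markov's inequality gives
\[
\prob\big(|u_i|>1/(2h)\big)\le2\exp\big(-(c'/2-Cc'^2)\lambda/h^2\big).
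\]
Altogether, $\prob(\cE^c)\le4de^{-c\lambda/h^2}$, which is at most $d^{-3}/2$ for large $C_0$.

Finally, \eqref{eq:mgf} applied to $\pm(\Id)^{1/2}\be_i$ gives $\E\|g\|_{\Id}^4\lesssim d^2$. Put $x=\lambda/h^2\ge C_0\log d$. By the Cauchy--Schwarz inequality and $h\le d$,
\[
\lambda^2\,\E[\,d+\|g\|_{\Id}^2;\cE^c]\lesssim d^6x^2e^{-cx/2}\lesssim1
\]
for large $C_0$. \qed

\subsection{Proof of Lemma \ref{lem:res}}

Let $u^{(j)}=\Id g_j$. These vectors are independent and centered, they sum to $u$, and $\sum_j\E\|u^{(j)}\|^2=\Tr(\Id)$.

\paragraph{The quartic term.}
Let $\cD_{4,j}$ be the contribution of user $j$ to $\cD_4$. Then
\[
\cD_4(u)\le8\sum_j\cD_{4,j}(u-u^{(j)})+8\sum_j\cD_{4,j}(u^{(j)}).
\]
The weights of user $j$ are independent of $u-u^{(j)}$, and their means are $-(I_j)_{ii'}$. By Lemma~\ref{lem:conc}(b) with $J=[n]\setminus\{j\}$,
\[
\sum_j\E\,\cD_{4,j}(u-u^{(j)})\lesssim\sum_{i<i'}(-I_{ii'})\|\Id(\be_i-\be_{i'})\|^2=\Tr(\Id I\Id)=\Tr(\Id).
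\]
By \eqref{eq:Hj}, $\cD_{4,j}(u^{(j)})\lesssim h\sum_i(u_i^{(j)})^4$. For independent centered variables, the sum of the fourth moments is at most the fourth moment of the sum. Using Lemma~\ref{lem:conc}(b) again,
\[
\sum_j\E\,\cD_{4,j}(u^{(j)})\lesssim h\sum_i\E u_i^4\lesssim h\Tr\big((\Id)^2\big)\le\frac h\lambda\Tr(\Id)\lesssim\Tr(\Id).
\]

\paragraph{The fluctuation of the Hessian.}
Let $G_j=H_j-I_j$, so that $(H-I)u=\sum_{j,j'}G_ju^{(j')}$. Two terms with $j\ne j'$ are orthogonal in expectation unless they involve the same unordered pair of users. Hence
\[
\E\Big\|\sum_{j\ne j'}G_ju^{(j')}\Big\|_{\Id}^2
\le2\sum_{j\ne j'}\E\Tr(G_j\Id G_j\,\Id I_{j'}\Id)
\le2\sum_j\E\Tr(G_j\Id G_j\Id).
\]
Every real square matrix satisfies $\Tr(Z^2)\le\Tr(Z^\top Z)$, so the last trace is at most $\Tr(\Id G_j^2\Id)$. By \eqref{eq:Hj}, $\E G_j^2\preceq\E H_j^2\preceq ChI_j$. The sum is therefore $O(h\Tr(\Id))$.

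For the terms with $j=j'$, the Cauchy--Schwarz inequality gives, on $\cE$ and for every $z$,
\[
\Big|z^\top\sum_jH_ju^{(j)}\Big|^2\le(z^\top Hz)\sum_j(u^{(j)})^\top H_ju^{(j)}\lesssim h\|z\|_I^2\sum_j\|u^{(j)}\|^2 .
\]
The same bound holds with $I_j$ in place of $H_j$. By duality, $\|\sum_jG_ju^{(j)}\|_{\Id}^2\lesssim h\sum_j\|u^{(j)}\|^2$ on $\cE$. The right side has mean $h\Tr(\Id)$. \qed

\subsection{Proof of Lemma \ref{lem:local}}

Let $v=\htheta-\theta_1$ and $t_0=1/(4(b+1)\tau)$. Optimality of $\htheta$ gives $\nabla\cL(\htheta)^\top v\ge0$. Since $H(\cdot)\succeq0$,
\[
\nabla\cL(\theta_1)^\top v\ \ge\ \int_0^1v^\top H(\theta_1+tv)v\,dt\ \ge\ \int_0^{t_0}v^\top H(\theta_1+tv)v\,dt .
\]
For $t\le t_0$ we have $\|\theta_1+tv-\theta^*\|_\infty\le1/\tau$. By Proposition~\ref{prop:edge}(b), the last integrand is $\gtrsim v^\top Hv\ge\|v\|_I^2/2$. \qed

\subsection{Proof of Theorem \ref{thm:hp}}

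For a nonempty set $S\subseteq[d]$, let $R_S^2=|S|\log(ed/|S|)$, which is at least $\log(ed)$. Equip $\reals^S$ with the norm $\max(\tau\|z\|_\infty,\|z\|_I/R_S)$. Its unit ball contains a $\frac12$-net of at most $5^{|S|}$ points. By Lemma~\ref{lem:conc}(a) and Markov's inequality, each net point satisfies
\[
\prob\big(g^\top z>(2C+8)R_S^2,\ \cE\big)\le e^{-8R_S^2}.
\]
All sets of a given size together have at most $e^{3R_S^2}$ net points. A union bound therefore costs at most $d(ed)^{-5}\le d^{-3}/2$. The supremum of a linear function over the ball is at most twice its maximum over the net. So with probability at least $1-d^{-3}$, the event $\cE$ holds and
\begin{equation}\label{eq:unif}
g^\top z\lesssim R_S\|z\|_I+\tau R_S^2\|z\|_\infty\qquad\text{for all $S$ and all $z$ supported on $S$.}
\end{equation}
We work on this event.

\paragraph{Part (a).}
Let $\Delta=\htheta-\theta^*$. Lemma~\ref{lem:local} with $\theta_1=\theta^*$ and \eqref{eq:unif} with $S=[d]$ give
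\[
\|\Delta\|_I^2\lesssim\tau\sqrt d\,\|\Delta\|_I+\tau^2d .
\]
Hence $\|\Delta\|_I^2\lesssim\tau^2d$, and \eqref{eq:new} follows from Proposition~\ref{prop:fisher}.

\paragraph{Part (b).}
Now let $\Delta$ maximize $\cL(\theta^*+\Delta)$ over the cube $\|\Delta\|_\infty\le1/\tau$, with no centering constraint. Let $t_0$ be a median of its coordinates. For $t\ge t_0$, put $S(t)=\{i:\Delta_i>t\}$ and $z=(\Delta-t\one)_+$.

The direction $-z$ is feasible, so $\nabla\cL(\theta^*+\Delta)^\top z\ge0$. With $\bar H=\int_0^1H(\theta^*+x\Delta)\,dx$,
\[
g^\top z\ \ge\ z^\top\bar H\Delta\ \ge\ z^\top\bar Hz\ \gtrsim\ \|z\|_I^2 .
\]
The middle step uses the positivity of the weights and $(z_i-z_{i'})(\Delta_i-\Delta_{i'})\ge(z_i-z_{i'})^2$. The last step uses Proposition~\ref{prop:edge}(b).

Since $\|z\|_\infty\le2/\tau$, \eqref{eq:unif} gives $\|z\|_I^2\lesssim|S(t)|\log d$. As $z$ has at most $d/2$ nonzero entries, $\|z\|_I^2\ge\lambda\|z\|^2/2$. Thus, for every $\delta>0$,
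\[
\delta^2|S(t+\delta)|\le C|S(t)|\log d/\lambda .
\]
Raising $t$ by $\sqrt{2C\log d/\lambda}$ at least halves $|S(t)|$. After $\lceil\log_2d\rceil$ steps the set is empty. The same argument applies below the median, so
\[
\max_i\Delta_i-\min_i\Delta_i\lesssim\sqrt{\log^3d/\lambda}.
\]
For large $C_0$, this range is less than $1/\tau$. By shift invariance, $P_{[d]}\Delta$ is then a maximizer in the interior of the cube. By concavity, $\theta^*+P_{[d]}\Delta$ maximizes $\cL$ over $\reals^d$. It is the only maximizer on $\one^\perp$, since the negative Hessian there is $\succeq cI$. It also lies in $\Omega_{b+1}$, which completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:lower}}

In this proof, constants depend on $b$ and $\bar\tau$. Let $\lambda_L=\lambda_2(L)$. By Proposition~\ref{prop:fisher}, $cL\preceq I(\theta)\preceq CL$ on $\Omega_b$. For large $C_1$, condition \eqref{eq:cond} therefore holds at every $\theta\in\Omega_b$. Let $\htheta$ be the estimate with $b'=b+1$. We show that it is close to a Bayes estimator.

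\paragraph{The prior.}
Let $\theta^*=\theta^0+P_{[d]}\chi$, where the $\chi_i$ are independent with density $(2/\delta)\cos^2(\pi x/\delta)$ on $[-\delta/2,\delta/2]$. This prior is supported on the set in the theorem. Let $\zeta$ be the gradient of the log-density of $\chi$, so that $\E\zeta\zeta^\top$ is $4\pi^2/\delta^2$ times the identity.

The posterior density of $\chi$ vanishes on the boundary of its cube, and its logarithmic gradient is $g+\zeta$. Hence $\E[g+\zeta\mid\text{data}]=0$. Let $\Delta=\htheta-\theta^*$. For any estimator $\widetilde\theta$ and any matrix $K$ that depends only on the data,
\begin{equation}\label{eq:bayes}
\E\|\widetilde\theta-\theta^*\|^2\ \ge\ \E\|\Delta\|^2-\E\big\|\E[\Delta\mid\text{data}]\big\|^2\ \ge\ \E\|\Delta\|^2-\E\|\Delta-K(g+\zeta)\|^2 .
\end{equation}
The first inequality holds because the middle expression is the risk of the posterior mean. The second is Jensen's inequality.

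\paragraph{The choice of $K$.}
Let $\widehat H=H(\htheta)$. By Proposition~\ref{prop:edge}(b), there is a constant $c_1>0$ such that $\widehat H\succeq c_1L$ on $\cE$. Set $K=\widehat H^\dagger$ if $\widehat H\succeq c_1L$, and $K=0$ otherwise. For every $x$,
\begin{equation}\label{eq:K}
\|Kx\|^2\lesssim\|x\|_{L^\dagger}^2/\lambda_L\asymp\|x\|_{\Id}^2/\lambda_L .
\end{equation}
In particular, $\E\|K\zeta\|^2\lesssim\Tr(L^\dagger)/(\delta^2\lambda_L)$.

\paragraph{The remainder.}
Condition on $\theta^*$, and write $\Delta-Kg=v+(u-Kg)$ with $v=\Delta-u$. By Theorem~\ref{thm:risk}, $\E\|v\|^2\lesssim h\Tr(L^\dagger)/\lambda_L$. On $\cE$,
\[
u-Kg=K(\widehat H-H)u+K(H-I)u .
\]
For every $z$, $z^\top(\widehat H-H)u=-\int_0^1\nabla^3\cL(\theta^*+t\Delta)[\Delta,u,z]\,dt$. On $\cE$, Lemma~\ref{lem:third} and $\|v\|_\infty\lesssim1$ therefore give
\[
\|(\widehat H-H)u\|_{\Id}^2\lesssim\cD_4(\Delta)^{1/2}\cD_4(u)^{1/2}\lesssim\cD_4(u)+\cD_4(v)\lesssim\cD_4(u)+\|v\|_I^2 .
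\]
By \eqref{eq:K}, \eqref{eq:v} and Lemma~\ref{lem:res},
\[
\E[\,\|u-Kg\|^2;\cE]\lesssim h\Tr(L^\dagger)/\lambda_L .
\]
On $\cE^c$ we have $\|u-Kg\|^2\lesssim\|g\|_{\Id}^2$, and Lemma~\ref{lem:conc}(c) gives the same bound. Averaging over the prior,
\[
\E\|\Delta-K(g+\zeta)\|^2\lesssim\frac{h+\delta^{-2}}{\lambda_L}\Tr(L^\dagger).
\]

Theorem~\ref{thm:risk} also gives $\E\|\Delta\|^2\ge(1-C\sqrt{h/\lambda_L})\,\E\Tr(I(\theta^*)^\dagger)$. Since $\Tr(L^\dagger)\asymp\Tr(I(\theta^*)^\dagger)$ and $h\le\lambda_L$, inequality \eqref{eq:bayes} yields
\[
\E\|\widetilde\theta-\theta^*\|^2\ \ge\ \Big(1-C_2\sqrt{\frac h{\lambda_L}}-\frac{C_2}{\delta^2\lambda_L}\Big)\,\E\Tr\big(I(\theta^*)^\dagger\big).
\]
The supremum of the ratio in the theorem is at least the ratio of these two expectations. \qed

\end{document}
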